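# EFFICIENCY IN MIXTURE MODELS AFTER $\sqrt n$ STEPS OF THE EM ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear functionals $\int a\,dF_0$ are to be estimated from $n$ observations of a mixture $p=\int k(\cdot,y)dF_0(y)$. We start the EM algorithm at a distribution $\Pi$ and average the iterates $t_n,\dots,2t_n-1$, with $t_n$ of order $\sqrt n$. Assume that $k/p$ is bounded and that $F_0$ has finite Kullback–Leibler divergence from $\Pi$; if $F_0$ is not identified, take the version selected by the algorithm. We prove that the plug-in estimator is efficient for every functional whose efficient influence curve at $F_0$ comes from a bounded direction. No metric entropy or Donsker condition is needed. If $dF_0/d\Pi$ is square integrable, $\Pi$ may be replaced by $N\gg\sqrt n$ random points. The order $\sqrt n$ is the only one that works in this generality. For every other sequence $t_n$, and for the maximum likelihood estimator, there is an example satisfying the assumptions in which the plug-in estimator is not even $\sqrt n$-consistent.

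## 1. Introduction

We observe a sample $X_1,\dots,X_n$, with empirical distribution $P_n$, from a law $P$ on $(\mathcal X,\mathcal A)$. Its density with respect to a $\sigma$-finite measure $\mu$ is a mixture,
$$p=p_{F_0},\qquad p_F=\int k(\cdot,y)\,dF(y).$$
The kernel $k$ is known and jointly measurable, each $k(\cdot,y)$ is a probability density, and $F_0$ is an unknown member of the set $\Lambda$ of distributions on $(\mathcal Y,\mathcal B)$. Both $\sigma$-fields are countably generated. Nothing else is assumed about the two spaces. The parameter of interest is $\theta_0=\theta(F_0)$, where $\theta(F)=\int a\,dF$.

In the notation of Van de Geer (1997), put
$$A^*b(y)=\int k(x,y)b(x)\,d\mu(x),\qquad A_Fh(x)=\frac{\int k(x,y)h(y)\,dF(y)}{p_F(x)},$$
with $A_Fh=0$ where $p_F=0$. If a bounded function $h$, called a direction, solves
$$A^*A_{F_0}h=a-\theta_0,\tag{1.1}$$
then $b=A_{F_0}h$ is the efficient influence curve (Van der Vaart (1991)). An estimator $\hat\theta_n$ is then efficient if
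$$\hat\theta_n-\theta_0=\int b\,d(P_n-P)+o_{\mathbf P}(n^{-1/2}).\tag{1.2}$$

Equation (1.1) involves $F_0$ and seldom has an explicit solution. Van de Geer (1997) suggested that maximizing the likelihood may solve it implicitly. She proved (1.2) for $\theta(\hat F_n)$, with $\hat F_n$ the maximum likelihood estimator, under three kinds of assumptions: consistency with a rate for the log-likelihood ratio, controlled solutions of (1.1) throughout a family of distributions near $F_0$, and equicontinuity of the empirical process indexed by the resulting influence curves. The first and last are checked by entropy bounds. Her main obstacle is that $\hat F_n$ need not dominate $F_0$, so that the score equations hold at too few points. Results for particular kernels can be found in Lambert and Tierney (1984), Groeneboom and Wellner (1992), Geskus and Groeneboom (1999) and Groeneboom (2013). See also Zhang and Volgushev (2026).

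We ask whether the suggestion is correct when nothing is assumed about the size of the model. The answer depends on how far the maximization is carried. The EM algorithm is
$$dG_{s+1}=D_s\,dG_s,\qquad D_s(y)=\int\frac{k(x,y)}{p_{G_s}(x)}\,dP_n(x),\tag{1.3}$$
and our estimator of $F_0$ is
$$\bar G_n=\frac1{t_n}\sum_{s=t_n}^{2t_n-1}G_s .\tag{1.4}$$
Suppose that $k/p$ is bounded, and that $F_0$ has finite Kullback–Leibler divergence from the starting distribution $\Pi$. When $F_0$ is not identified, let it be the version to which the algorithm converges on exact data. Theorem 2.1 says that for $t_n\asymp\sqrt n$ the single estimator $\bar G_n$ satisfies (1.2) for every $a$ for which (1.1) has a bounded solution. Theorem 3.3 says that this statement is false for every other order of $t_n$, and false for $\hat F_n$.

If $dF_0/d\Pi$ is square integrable, Theorem 2.1 also covers the algorithm run on about $\sqrt n\log n$ points drawn from $\Pi$. Apart from drawing them and evaluating $k$, this takes $O(n^2\log n)$ operations, whatever the dimension of $\mathcal Y$. Our efficiency results concern the average (1.4), and we make no such claim for a single iterate.

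The order $\sqrt n$ arises as follows. The updates telescope: $\sum_{s=t}^{2t-1}\log D_s=\log(dG_{2t}/dG_t)$. So the score equation $D_s=1$ holds on average, in $L_1(F_0)$, with an error that turns out to be $o(1/t)$. This removes the domination problem once $t\gtrsim\sqrt n$. In the other direction, we show that for $t\lesssim\sqrt n$ the iterates stay in a fixed Kullback–Leibler ball around the starting point. The mixtures over such a ball behave like a Donsker class, however large the model is.

The algorithm (1.3) was applied to mixtures by Laird (1978). Stopping it early is advocated by Laird and Louis (1991), Chae, Martin and Walker (2017) and Mordant et al. (2026). Its convergence as a method for integral equations is studied by Resmerita, Engl and Iusem (2007). We know of no earlier efficiency theorem for it in a general mixture model. In kernel least squares, $\sqrt n$ gradient steps and about $\sqrt n$ random features are familiar from bounds on the prediction risk (Carratino, Rudi and Rosasco (2018)).

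The aim of one estimator that can be plugged into many functionals is that of Bickel and Ritov (2003). The general construction of Cho et al. (2024) assumes a Donsker condition and a negligible second order remainder. For one functional at a time, Donsker conditions can be avoided by estimating its influence curve and splitting the sample (Klaassen (1987)), but the result is not a plug-in estimator.

Section 2 contains the main theorem and its proof. In Section 3 we discuss the conditions, treat unbounded $k/p$ under a Donsker condition, estimate the variance, and prove that the order $\sqrt n$ is necessary. Examples follow in Section 4.

## 2. Asymptotic normality

Write $K(F,G)=\int\log(dF/dG)\,dF$ and $\|F-G\|_1=\int|dF-dG|$. We abbreviate $\int g\,dQ$ to $Qg$, and $\|\cdot\|$ is the norm of $L_2(P)$. The algorithm (1.3) starts at $G_0=\Pi_n$.

CONDITION 1 *(bounded likelihood ratios). For some $C<\infty$ and $\mu$-almost all $x$, we have $k(x,y)\le Cp(x)$ for all $y$.*

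CONDITION 2 *(the starting point). For a given $\Pi\in\Lambda$ we have $K(F_0,\Pi)<\infty$. With $f_0=dF_0/d\Pi$, one of the following holds.*

*(a) $\Pi_n=\Pi$.*

*(b) $\Pi_n$ is the empirical distribution of a grid of $N=N_n$ independent draws from $\Pi$, independent of the sample. Moreover $N/\sqrt n\to\infty$ and $\int f_0^2\,d\Pi<\infty$.*

CONDITION 3 *(a bounded direction). Equation (1.1) holds on $\mathcal Y$ for some bounded $h$.*

CONDITION 4 *(the number of steps). The non-random sequence $t_n/\sqrt n$ is bounded away from $0$ and $\infty$.*

We do not assume identifiability. Let $G_s^\infty$ be the iterates started at $\Pi$, with $P$ in place of $P_n$. If Condition 1 holds and $K(F_0,\Pi)<\infty$, they converge to a distribution $F_*$ with $p_{F_*}=p$ and $K(F_*,\Pi)<\infty$ (Lemma 2.4). When $p$ determines the mixing distribution, $F_*=F_0$. Otherwise the data cannot distinguish the two, and *whenever Conditions 1–3 are assumed together, $F_0$ stands for $F_*$.*

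THEOREM 2.1. *Under Conditions 1–4, with $b=A_{F_0}h$,*
$$\theta(\bar G_n)-\theta_0=\int b\,d(P_n-P)+o_{\mathbf P}(n^{-1/2}).\tag{2.1}$$
*Moreover $\|p_{\bar G_n}/p-1\|^2=o_{\mathbf P}(n^{-1/2})$, and in case (a), $\|\bar G_n-F_0\|_1=o_{\mathbf P}(1)$.*

### 2.1. Deterministic inequalities

In this subsection $Q$ is any distribution on $\mathcal X$. Put
$$D_G(y)=Q\big(k(\cdot,y)/p_G\big),\qquad dG^+=D_G\,dG,\qquad G_{s+1}=G_s^+ .$$
Fix a reference distribution $F$ with $K(F,G_0)<\infty$. Suppose that, $Q$-almost surely, $p_F>0$ and $\sup_yk(\cdot,y)\le Cp_F$. Define
$$w_G=\frac{p_G}{p_F},\qquad L(G)=Q\log w_G,\qquad M(G)=Q(w_G-1),\qquad V(G)=M(G)-L(G),$$
and $R(G)=K(F^+,G)$. A subscript $s$ refers to $G=G_s$. Since $w_G\le C$ and $C\ge1$, Taylor's formula gives
$$Q(w_G-1)^2\le2C^2V(G).\tag{2.2}$$
Finally, let $\varepsilon=K(F^+,F)$ and $I=\int\log(dF/dG_0)\,dF^+=R_0-\varepsilon$.

Part (i) of the next lemma goes back to Csiszár and Tusnády (1984). Part (ii) is our substitute for the score equations.

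LEMMA 2.2. *(i) The sequence $L_s$ is non-decreasing, and*
$$R_{s+1}\le R_s+L_s-\varepsilon\quad(s\ge0),\qquad L_s\ge-I/s\quad(s\ge1).\tag{2.3}$$
*(ii) Let $u$ be continuous on $[0,\infty)$ with $u(w)\ge\log w$, and put $\bar u=t^{-1}\sum_{s=t}^{2t-1}u(w_s)$. If $|h|\le1$, then*
$$\Big|Q(\bar u\,A_Fh)-Q(A_Fh)+\int h\,dF\Big|\le Q\bar u+\frac2t\Big(R_t+\sqrt{R_t}+\sqrt{R_{2t}}\Big).\tag{2.4}$$

*Proof.* We have $D_F\le C$, so $R_0<\infty$. Also $D_s\ge D_F/C$. By induction all $R_s$ are finite, $p_{G_s}>0$ $Q$-almost surely, and
$$R_s-R_{s+1}=\int D_F\log D_s\,dF.\tag{2.5}$$
Monotonicity of $L_s$ is the usual ascent property: by Jensen's inequality, $L_{s+1}-L_s\ge\int\log D_s\,dG_{s+1}\ge0$.

Write $k_y=k(\cdot,y)/p_F$. Jensen's inequality for the probability measure $k_y\,dQ/D_F(y)$ gives
$$D_F(y)\log D_s(y)+Q(k_y\log w_s)\ge D_F(y)\log D_F(y),\tag{2.6}$$
both sides being zero if $D_F(y)=0$. Integration with respect to $F$ yields the first inequality in (2.3). Summing it gives $0\le R_s\le I+sL_s$, which is the second.

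For (ii), let $\lambda=\log(dG_{2t}/dG_t)=\sum_{s=t}^{2t-1}\log D_s$. Average (2.6) over $s$, and use $u\ge\log$ and $x\log x\ge x-1$. This shows that
$$S(y)=Q(k_y\bar u)-D_F(y)+1+t^{-1}D_F(y)\lambda(y)\ge0 .$$
Hence $|\int hS\,dF|\le\int S\,dF$, that is,
$$\Big|Q(\bar uA_Fh)-Q(A_Fh)+\int h\,dF+\frac1t\int h\lambda\,dF^+\Big|\le Q\bar u+\frac1t\int\lambda\,dF^+ .$$
So the left side of (2.4) is at most $Q\bar u+(2/t)\int\max(\lambda,0)\,dF^+$.

Let $g_s$ and $f$ be the densities of $G_s$ and $F^+$ with respect to $G_0$. By $\log x\le x-1$ and Pinsker's inequality, $\int\log^+(g_s/f)\,dF^+\le\sqrt{R_s}$. Consequently $\int\log^+(f/g_s)\,dF^+\le R_s+\sqrt{R_s}$. As $\lambda=\log(g_{2t}/f)+\log(f/g_t)$, we obtain (2.4). □

A bound on $R_s$ does not prevent $G_s$ from concentrating part of its mass on a very small set. To exclude this we need the divergence in the opposite direction. The way it is obtained below is modelled on the Cauchy argument for Landweber iteration in Hanke, Neubauer and Scherzer (1995).

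LEMMA 2.3. *Suppose that $\|F^+-F\|_1\le1/(2C)$. For each $\bar R$ there is a constant $c=c(C,\bar R)\ge1$ with the following properties.*

*(i) If $R(G)\le\bar R$, then $w_G\ge1/c$ $Q$-almost surely, and $D_G\le c$.*

*(ii) Let $\xi\ge0$. If $R_s\le\bar R$ and $|M_s|\le V_s/2+\xi$ for $m\le s\le l$, then*
$$K(G_l,G_m)\le c\{R_m-R_l+2(l-m)\xi\}.\tag{2.7}$$

*Proof.* Fix $x$, and let $E=\{y:k(x,y)\ge p_F(x)/2\}$. Then $1\le CF(E)+1/2$, so $F^+(E)\ge1/(4C)$. Restricting the divergence to the partition $\{E,E^c\}$ gives $F^+(E)\log(1/G(E))\le\bar R+1$. Thus
$$w_G(x)\ge G(E)/2\ge\omega:=\tfrac12e^{-4C(\bar R+1)},$$
and $D_G\le C/\omega$. This proves (i).

For (ii), let $m\le s<l$. By (i) and (2.2),
$$\int\log D_s\,dG_l\le Q\frac{w_l}{w_s}-1=M_l-M_s+Q\frac{(w_l-w_s)(1-w_s)}{w_s}\le|M_l|+|M_s|+\frac{3C^2}{\omega}(V_l+V_s).$$
Put $v_s=\xi-L_s$. The assumption on $M_s$ gives $V_s\le2v_s$ and $|M_s|\le v_s+\xi$, and likewise for $l$. By Lemma 2.2(i), $v_l\le v_s\le\xi+R_s-R_{s+1}$. So the last display is at most
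$$c(v_s+\xi)\le c(R_s-R_{s+1}+2\xi),$$
with $c=2+12C^2/\omega$. Summing over $s$ gives (2.7). □

LEMMA 2.4. *Assume Condition 1, and let $K(F,\Pi)<\infty$ for some $F$ with $p_F=p$. Then there is an $F_*\in\Lambda$ with $p_{F_*}=p$ almost everywhere, $K(F_*,\Pi)<\infty$ and $K(F_*,G_m^\infty)\to0$.*

*Proof.* Take $Q=P$. Then $F^+=F$, $M_s=0$ and $L_s\le0$, so $R_s$ decreases to a limit $R_\infty$. By (2.7),
$$K(G_l^\infty,G_m^\infty)\le c(R_m-R_\infty),\qquad l>m.$$
Hence the iterates converge in total variation to some $F_*$. By lower semicontinuity, $K(F_*,G_m^\infty)\le c(R_m-R_\infty)$ for all $m\ge0$. Finally $V_s=-L_s\le I/s\to0$, so (2.2) gives $p_{F_*}=p$. □

### 2.2. Kullback–Leibler balls

The variational formula for $K$ is a standard way of bounding linear functionals over a Kullback–Leibler ball by $O_{\mathbf P}(n^{-1/2})$; see Kakade, Sridharan and Tewari (2008). We need the following local refinement.

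LEMMA 2.5. *Let $\chi$ be a bounded measurable function on $\mathcal X\times\mathcal Z$, and write $\chi_G=\int\chi(\cdot,z)\,dG(z)$. Let $\nu_n$ be random distributions on $\mathcal Z$ with $\mathbf E\nu_n\le\nu$ for a fixed finite measure $\nu$. Let $\beta_n$ be uniformly bounded random functions on $\mathcal X$. Suppose that $(\nu_n,\beta_n)$ is independent of the sample. Then for all $B<\infty$ and $\eta>0$,*
$$\sup_{K(G,\nu_n)\le B}\big\{|(P_n-P)\beta_n\chi_G|-\eta\|\chi_G\|^2\big\}\le o_{\mathbf P}(n^{-1/2}).$$

*Proof.* We may assume that $|\chi|\le1$ and $|\beta_n|\le1$. Take increasing finite $\sigma$-fields $\mathcal A_m$ that generate $\mathcal A$. Let $\chi^m(\cdot,z)$ be the conditional expectation of $\chi(\cdot,z)$ given $\mathcal A_m$, under $P$. By martingale convergence, $\sigma_m(z)=\|(\chi-\chi^m)(\cdot,z)\|\to0$ for each $z$.

Let $\{e_i\}$ be an orthonormal basis of the finite-dimensional space $L_2(\mathcal A_m,P)$. Since $\|\chi^m_G\|\le\|\chi_G\|$,
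$$|(P_n-P)\beta_n\chi_G^m|\le\eta\|\chi_G\|^2+\frac1{4\eta}\sum_i\big((P_n-P)\beta_ne_i\big)^2 .$$
For fixed $m$ the last term is $O_{\mathbf P}(1/n)$.

For the remainder, put $Z(z)=\sqrt n(P_n-P)\beta_n(\chi-\chi^m)(\cdot,z)$. If $K(G,\nu_n)\le B$ and $\lambda>0$, the variational formula gives
$$\int|Z|\,dG\le W:=\frac1\lambda\Big(B+\log\int e^{\lambda|Z|}\,d\nu_n\Big).$$
Let $n\ge16\lambda^2$. The inequality $e^x\le1+x+x^2$, $|x|\le1$, shows that the conditional mean of $e^{\lambda|Z(z)|}$ given $(\nu_n,\beta_n)$ is at most $2e^{\lambda^2\sigma_m^2(z)}$. Therefore
$$\mathbf EW\le\frac1\lambda\Big(B+\log\int2e^{\lambda^2\sigma_m^2}\,d\nu\Big).$$
This can be made arbitrarily small by choosing first $\lambda$ and then $m$ large. □

### 2.3. Proof of Theorem 2.1

We work throughout on events whose probability tends to one.

*Step 1: the reference distribution.* Write $\kappa=k/p$, $r_G=p_G/p$ and $\Delta(G)=\|r_G-1\|^2$. By Condition 1, $r_G\le C$ and $Pr_G=1$. Put
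$$dF_n=\frac{f_0\,d\Pi_n}{\int f_0\,d\Pi_n},\qquad\rho_n=r_{F_n},\qquad\gamma_n=\frac1{\max(\rho_n,1/2)},\qquad b_n=A_{F_n}h.$$
In case (a) these are simply $F_0$, $1$, $1$ and $b$. In case (b) we have $\int f_0\,d\Pi_n=1+O_{\mathbf P}(N^{-1/2})$, and for bounded $g$,
$$\mathbf E\Big\|\int\kappa(\cdot,y)g(y)f_0(y)\,d(\Pi_n-\Pi)(y)\Big\|^2=O(1/N).$$
Take $g=1$ and $g=h$, and note that $|b_n|\le\sup|h|$. This yields
$$\|\rho_n-1\|+\|\gamma_n-1\|+\|b_n-b\|=o_{\mathbf P}(n^{-1/4}).\tag{2.8}$$

Choose a bounded $\tilde f$ with $0\le\tilde f\le f_0$ and $\int(f_0-\tilde f)\,d\Pi\le1/(8C)$. Then $\int\kappa(X_i,\cdot)\tilde f\,d\Pi\ge7/8$. By Hoeffding's inequality and a union bound, $\int\kappa(X_i,\cdot)\tilde f\,d\Pi_n\ge3/4$ for all $i\le n$. Hence $\min_i\rho_n(X_i)\ge1/2$.

So Section 2.1 applies with $Q=P_n$, $F=F_n$, $G_0=\Pi_n$, and $2C$ in place of $C$. At the sample points, $w_G-1=\gamma_n(r_G-\rho_n)$.

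*Step 2: bounds over a ball.* Fix $B$ and $\eta>0$. In this step the remainders are uniform over $\{G:K(G,\Pi_n)\le B\}$. Let $\beta_n$ be uniformly bounded functions depending on the grid only, with $\|\beta_n-\beta\|=o_{\mathbf P}(n^{-1/4})$. We claim that
$$\big|P_n\beta_n(r_G-\rho_n)-P\beta(r_G-\rho_n)\big|\le\eta\Delta(G)+o_{\mathbf P}(n^{-1/2}).\tag{2.9}$$
Indeed, the difference equals
$$(P_n-P)\beta_n(r_G-1)-(P_n-P)\beta_n(\rho_n-1)+P(\beta_n-\beta)(r_G-\rho_n).$$
Apply Lemma 2.5 with $\chi=\kappa-1$ to the first term. Apply Chebyshev's inequality to the second and the Cauchy–Schwarz inequality to the third, using (2.8).

Next use Lemma 2.5 with $\beta_n=1$, $\chi=(\kappa(x,y)-1)(\kappa(x,y')-1)$ and $\nu_n=\Pi_n\otimes\Pi_n$. The mean of $\nu_n$ is dominated by $\Pi\otimes\Pi$ plus a copy of $\Pi$ on the diagonal. We have $K(G\otimes G,\nu_n)\le2B$, $\chi_{G\otimes G}=(r_G-1)^2$ and $\|\chi_{G\otimes G}\|^2\le C^2\Delta(G)$. Therefore
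$$\Delta(G)\le2P_n(r_G-1)^2+o_{\mathbf P}(n^{-1/2}).$$
Since $P_n(\rho_n-1)^2=o_{\mathbf P}(n^{-1/2})$, inequality (2.2) gives
$$\Delta(G)\le32C^4V(G)+o_{\mathbf P}(n^{-1/2}).\tag{2.10}$$
For $\beta_n=\gamma_n$ and $\beta=1$, the left side of (2.9) is $|M(G)|$. Taking $\eta=1/(64C^4)$, we conclude that
$$|M(G)|\le V(G)/2+\xi_n(B)\quad\text{whenever }K(G,\Pi_n)\le B,\tag{2.11}$$
where $0\le\xi_n(B)=o_{\mathbf P}(n^{-1/2})$.

*Step 3: a fixed number of iterations.* We show that for each fixed $m$,
$$R_m=K(F_0,G_m^\infty)+o_{\mathbf P}(1).\tag{2.12}$$
We have $D_{F_n}(y)=P_n\gamma_n\kappa(\cdot,y)$. Given the grid, the right side has mean $1+O(\|\gamma_n-1\|)$ and variance $O(1/n)$, uniformly in $y$. Hence
$$\int|D_{F_n}-1|\,(1+|\log f_0|)\,dF_n=o_{\mathbf P}(1).$$
This gives $\|F_n^+-F_n\|_1=o_{\mathbf P}(1)$, so Lemma 2.3 is available. It also gives (2.12) for $m=0$.

For $s\le m$ we have $R_s\le R_0+m\log(2C)$ by (2.3). By Lemma 2.3(i), $D_s$ and $1/r_s(X_i)$ are bounded by a constant. So are their counterparts $D_s^\infty$ and $1/r_s^\infty$ for $G_s^\infty$. Thus, for a constant $c_m$,
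$$|D_s-D_s^\infty|(y)\le c_mP_n|r_s-r_s^\infty|+\big|(P_n-P)(\kappa(\cdot,y)/r_s^\infty)\big|,$$
$$|r_s-r_s^\infty|(x)\le c_m\sum_{j<s}\int|D_j-D_j^\infty|\,d\Pi_n+\Big|\int\kappa(x,\cdot)\prod_{j<s}D_j^\infty\,d(\Pi_n-\Pi)\Big|.$$
The last terms in these two lines have expectations tending to zero, uniformly in $y$ and $x$. As the grid and the sample are independent, induction on $s$ gives
$$\int|D_s-D_s^\infty|\,d(\Pi_n+F_n)=o_{\mathbf P}(1).$$
The function $(v,d)\mapsto v\log d$ is uniformly continuous on bounded subsets of $\{0\le v\le2Cd\}$. Such a set contains the values of $(D_{F_n},D_s)$ and of $(1,D_s^\infty)$. So $\int D_{F_n}\log D_s\,dF_n\to\int\log D_s^\infty\,dF_0$ in probability, and (2.12) follows from (2.5).

*Step 4: the iterates stay in a ball.* Let $\bar R=K(F_0,\Pi)+2$ and $c=c(2C,\bar R)$. Put
$$B_0=c(\bar R+2),\qquad B=c(B_0+1)+\log c,\qquad\xi=\xi_n(B).$$
By the upper bound in Condition 4, $t_n\xi=o_{\mathbf P}(1)$. We may therefore assume that $2t_n\xi\le1$ and $R_0\le\bar R-1$. We claim that
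$$K(G_l,\Pi_n)\le B_0,\qquad0\le l\le2t_n.\tag{2.13}$$
This is trivial for $l=0$. Suppose that it holds for all $s<l$. Then (2.11) gives $L_s\le\xi$ for $s<l$, so $R_s\le R_0+s\xi\le\bar R$ for $s\le l$. In particular $D_{l-1}\le c$, whence
$$K(G_l,\Pi_n)\le\log c+c\int\log^+\frac{dG_{l-1}}{d\Pi_n}\,dG_{l-1}\le\log c+c(B_0+1)=B .$$
So (2.11) applies to $G_l$ as well. Now (2.7) improves the bound to $c(R_0+2l\xi)\le B_0$, which proves (2.13).

It follows that $R_s\le R_m+2t_n\xi$ for $m\le s\le2t_n$. Let $n\to\infty$ and then $m\to\infty$. By (2.12) and Lemma 2.4,
$$\max_{t_n\le s\le2t_n}R_s=o_{\mathbf P}(1),\qquad\text{and hence}\qquad\|\bar G_n-F_n\|_1=o_{\mathbf P}(1).\tag{2.14}$$

*Step 5: the linear approximation.* By convexity, $K(\bar G_n,\Pi_n)\le B$. By (2.11) and (2.3), $V_s\le2(\xi+R_s-R_{s+1})$. Convexity of $V$, (2.14) and the lower bound in Condition 4 now give
$$V(\bar G_n)\le2\xi+2R_{t_n}/t_n=o_{\mathbf P}(n^{-1/2}).$$
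By (2.10) and (2.11), $\Delta(\bar G_n)$ and $M(\bar G_n)$ are $o_{\mathbf P}(n^{-1/2})$ too.

Apply (2.4) with $u(w)=w-1$, so that $P_n\bar u=M(\bar G_n)$. In view of (2.14),
$$P_nb_n\gamma_n(r_{\bar G_n}-\rho_n)=P_nb_n-\int h\,dF_n+o_{\mathbf P}(n^{-1/2}).$$
By (2.9), the left side is $Pb(r_{\bar G_n}-\rho_n)+o_{\mathbf P}(n^{-1/2})$. On the right, $\int h\,dF_n=Pb_n\rho_n$. So by (2.8) the right side is
$$(P_n-P)b-Pb(\rho_n-1)+o_{\mathbf P}(n^{-1/2}).$$
The terms containing $\rho_n$ cancel, and we are left with
$$Pb(r_{\bar G_n}-1)=(P_n-P)b+o_{\mathbf P}(n^{-1/2}).$$
By Condition 3, the left side equals $\int A^*b\,d(\bar G_n-F_0)=\theta(\bar G_n)-\theta_0$. □

## 3. Comments on Conditions 1–4

### 3.1. On Condition 1

This condition bounds the height of the kernels. It does not restrict how many different ones there are. In models that are small in the classical sense it can be dropped, provided that we iterate longer. The proof uses Van de Geer's comparison of $p_F$ with $(p_F+p)/2$.

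THEOREM 3.1. *Suppose that $\sup_yk(x,y)<\infty$ for each $x$, and that $\{\log(1+p_F/p):F\in\Lambda\}$ is $P$-Donsker. Let $F_0$ be any mixing distribution for $p$ that satisfies $K(F_0,\Pi)<\infty$ and Condition 3. If $\Pi_n=\Pi$ and $t_n/\sqrt n\to\infty$, then (2.1) holds.*

*Proof.* Let $u(w)=2\log((1+w)/2)$, so that $\log w\le u(w)\le w-1$. Put $u_F=u(p_F/p)$ and
$$\delta(F)=-Pu_F\ge P(p_F/p-1-u_F).$$
Since $u(w)^2$ is at most a constant times $w-1-u(w)$,
$$\|u_F\|^2\le\text{const}\cdot\delta(F),\qquad|\theta(F)-\theta_0-Pbu_F|\le\sup|h|\;\delta(F).\tag{3.1}$$
The class $\{bu_F\}$ is Donsker as well (Van der Vaart and Wellner (1996), Example 2.10.10). Use asymptotic equicontinuity where $\delta(F)\le n^{-1/4}$, and tightness elsewhere. This gives, for all $F$,
$$|(P_n-P)u_F|+|(P_n-P)bu_F|\le\delta(F)/2+\xi_n,\qquad0\le\xi_n=o_{\mathbf P}(n^{-1/2}).\tag{3.2}$$

Lemma 2.2 applies with $Q=P_n$, $F=F_0$ and a random $C$, which does not appear in its conclusions. Here $\mathbf E|I|\le\int|\log f_0|\,dF_0<\infty$. By (2.3) and (3.2), for $s\ge1$,
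$$-I/s\le L_s\le P_nu_{G_s}\le\xi_n-\delta(G_s)/2,\qquad R_s\le I+s\xi_n .$$
Hence $\sup_{s\ge t_n}\delta(G_s)=o_{\mathbf P}(n^{-1/2})$, and (2.4) gives $P_nb\bar u=P_nb+o_{\mathbf P}(n^{-1/2})$. By (3.1) and (3.2), $P_nb\bar u=\theta(\bar G_n)-\theta_0+o_{\mathbf P}(n^{-1/2})$. □

The Donsker assumption holds if the functions $\sqrt{1+p_F/p}$ have a finite bracketing entropy integral in $L_2(P)$, because the logarithm is Lipschitz on $[1,\infty)$. That is condition (3.4) of Van de Geer (1997).

### 3.2. On Condition 2

No smoothness of $f_0$ is required. However, $\Pi$ has to dominate a mixing distribution for $p$, which the theory for $\hat F_n$ does not ask. In an infinite-dimensional $\mathcal Y$ this is a real restriction.

In case (b), the Monte Carlo error $N^{-1/2}$ may be nearly as large as $n^{-1/4}$. It disappears from (2.1) through the cancellation in Step 5. The estimator requires $nN$ evaluations of $k$ and $O(n^{3/2}N)$ arithmetic operations.

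### 3.3. On Condition 3

The existence of a bounded direction is stronger than mere differentiability of $\theta$. It is also assumed in Van de Geer (1997), but we need it at $F_0$ only. This is enough even for estimating the variance. Let
$$\sigma^2(G)=\sup_{g\text{ bounded}}\Big\{2\int(a-\theta(G))g\,dG-\int(A_Gg)^2p_G\,d\mu\Big\}$$
be the information bound at $G$. In case (b), computing $\sigma^2(\bar G_n)$ is a quadratic problem in $N$ variables.

LEMMA 3.2. *Under Conditions 1–4, $\sigma^2(\bar G_n)\to Pb^2$ in probability.*

*Proof.* Let $\bar b=\int bp_G\,d\mu$. By Condition 3,
$$\int(a-\theta(G))g\,dG=\int(b-\bar b)(A_Gg)p_G\,d\mu .$$
So $\sigma^2(\bar G_n)\le\int b^2p_{\bar G_n}\,d\mu=Pb^2+o_{\mathbf P}(1)$.

For the lower bound take $g=h$. By (2.14) and (2.8), $\|A_{\bar G_n}h-b\|=o_{\mathbf P}(1)$ and
$$\int(a-\theta(\bar G_n))h\,d\bar G_n\to\int(a-\theta_0)h\,dF_0=Pb^2$$
in probability. □

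When $Pb^2>0$, the usual Wald intervals around $\theta(\bar G_n)$ therefore have the correct asymptotic coverage.

### 3.4. On Condition 4

Birgé and Massart (1993) showed that minimum contrast estimators can have suboptimal global rates in large models. Here we show that, even for a functional with a bounded direction, any departure from Condition 4 can destroy the rate $\sqrt n$.

THEOREM 3.3. *Let $t_n\ge1$ be integers with $\liminf t_n/\sqrt n=0$ or $\limsup t_n/\sqrt n=\infty$. Then there exist $k,F_0,\Pi$ and $a$, on countable spaces and satisfying Conditions 1, 2(a) and 3, such that $\sqrt n(\theta(\bar G_n)-\theta_0)$ is not bounded in probability. The same conclusion holds with $\bar G_n$ replaced by any measurable choice of the maximum likelihood estimator.*

*Proof.* Let $X=(J,Z)$, where $J$ is independent of the latent variable $Y$ and equals $j$ with probability $q_j$. Let $Z=\pm1$, with
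$$\mathbf E(Z\mid J=j,Y=y)=\sigma_j(y),\qquad|\sigma_j|\le1/2 .$$
Any probability left over by the $q_j$ specified below goes to an index with $\sigma_j=0$. Then $k\le3p_G$ and $1/3\le D_G\le3$ for all $G$. Let $\hat q_j$ be the observed frequency of $j$, let $\bar z_j$ be the mean of the corresponding responses (zero if there are none), and let $m_j=m_j(G)=\int\sigma_j\,dG$. Direct calculation gives
$$D_G=1+\sum_je_j(\sigma_j-m_j),\qquad e_j=\hat q_j\frac{\bar z_j-m_j}{1-m_j^2},\qquad|e_j|\le2\hat q_j.\tag{3.3}$$

Let $\mathcal H$ be the Banach space of bounded $h$ with $\int h\,dF_0=0$. For $h\in\mathcal H$, the function $a=A^*A_{F_0}h$ satisfies Condition 3 with $\theta_0=0$. The corresponding functional is
$$\theta_h(G)=\sum_jq_j\,\frac{m_j(G)-m_j(F_0)}{1-m_j(F_0)^2}\int h\sigma_j\,dF_0.\tag{3.4}$$
For any estimator $\tilde G_n$, the maps $h\mapsto\sqrt n\,\theta_h(\tilde G_n)$ are linear and continuous from $\mathcal H$ to the space of random variables with convergence in probability. If they are bounded in probability for each $h$, they are so uniformly over $|h|\le1$, by the Banach–Steinhaus theorem (Rudin (1991), Theorem 2.6). It therefore suffices to find sample sizes $n_l$ and functions $h_l\in\mathcal H$, $|h_l|\le1$, with
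$$\mathbf P\big(\sqrt{n_l}\,|\theta_{h_l}(\tilde G_{n_l})|\ge l\big)\ge1/4,\qquad l=1,2,\dots\tag{3.5}$$

*Too few steps.* Suppose that $\liminf t_n/\sqrt n=0$. Take $\mathcal Y=\{0,1,2,\dots\}$, $\Pi\{0\}=7/8$ and $F_0\{0\}=1/2$. For $l\ge1$ put
$$\Pi\{l\}=2^{-l}/8,\qquad F_0\{l\}=2^{-l}/2,\qquad\sigma_l=\tfrac12 1_{\{l\}},\qquad q_l=2^{-l}/(24t_{n_l}),$$
where $n_l$ is chosen so that $\sqrt{n_l}/t_{n_l}\ge768\,l\,8^l$. The model is identifiable and $f_0\le4$.

Let $n=n_l$. By Markov's inequality, $\hat q_l\le1/(12t_n)$ with probability at least $3/4$. By (3.3), $D_s(l)/D_s(0)\le1+3\hat q_l$. So on this event, for $s<2t_n$,
$$G_s\{l\}\le\frac{G_s\{l\}}{G_s\{0\}}\le\frac{2^{-l}}7e^{1/2}\le\frac{2^{-l}}4 .$$
Take $h_l=1_{\{l\}}-2^{-l}1_{\{0\}}$. Then (3.4) gives $|\theta_{h_l}(\bar G_n)|\ge q_l4^{-l}/32\ge l/\sqrt n$, which proves (3.5).

*Too many steps.* Suppose that $\limsup t_n/\sqrt n=\infty$. Let $\mathcal Y$ be a disjoint union of blocks $\{o_l\}\cup\mathcal C_l$, $l\ge1$, where $o_l$ is a single point and $\mathcal C_l=\{-1,1\}^{d_l}$. Let $F_0=\Pi$ put mass $\pi_l=2^{-l-1}$ at $o_l$, and the same mass uniformly on $\mathcal C_l$. Then $F_*=F_0$.

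The indices belonging to block $l$ are $(l,0),\dots,(l,d_l)$. Their functions $\sigma$ vanish outside the block, and
$$\sigma_{l,0}=\tfrac12(1_{\mathcal C_l}-1_{\{o_l\}}),\quad q_{l,0}=W_l;\qquad\sigma_{l,i}(y)=\tfrac12y_i1_{\mathcal C_l}(y),\quad q_{l,i}=W_l/d_l\quad(i\ge1).$$
Thus all $m_j(F_0)$ are zero. For $h_l=2\sigma_{l,0}$, formula (3.4) reads
$$\theta_{h_l}(G)=W_l\pi_l\,m_{l,0}(G).\tag{3.6}$$

The constants are defined recursively, starting from $W_1=1/4$. Given $W_l$ and the earlier blocks, let $\tau_l$ be one plus the number of indices in those blocks. We choose $n_l$ as described below, and then put $d_l=100n_l^2$ and $W_{l+1}=W_l/(100n_l)$.

Let $n=n_l\ge400/W_l$, and let $\mathcal S$ be the set of $i\ge1$ for which $(l,i)$ is observed. Consider the following events:

1. No index from a later block is observed.
2. Each $(l,i)$ with $i\in\mathcal S$ is observed only once, with response $z_i$, say, and $|\mathcal S|\ge nW_l/2$.
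3. The sum of $\hat q_j\bar z_j^2$ over $(l,0)$ and the earlier blocks is at most $10\tau_l/n$.
4. $\bar z_{l,0}\ge0$.

By the union bound and the inequalities of Chebyshev and Markov, the first three fail with probabilities at most $0.01$, $0.02$ and $0.1$. The last has probability at least $1/2$. So all four hold with probability at least $1/4$, and we assume that they do.

Let $\ell(G)=P_n\log(p_G/p)$. An index $j$ contributes at most $\hat q_j\bar z_j^2$ to $\ell(G)$. Call $G$ *aligned* if $m_{l,0}\ge0$ and $z_im_{l,i}\ge0$ for all $i\in\mathcal S$. We claim that for aligned $G$,
$$m_{l,0}(G^+)\ge\tfrac13\max\{0,\ \ell(G)-10\tau_l/n\}.\tag{3.7}$$
Indeed, by (3.3),
$$m_{l,0}(G^+)=\Big(1-\sum_je_jm_j\Big)m_{l,0}+e_{l,0}\int\sigma_{l,0}^2\,dG+\frac1{2n}\sum_{i\in\mathcal S}\frac{z_im_{l,i}}{1+z_im_{l,i}} .$$
Here $1-\sum_je_jm_j=P_n(p/p_G)\ge2/3$, while $e_{l,0}\ge-\frac43m_{l,0}$ and $\int\sigma_{l,0}^2\,dG\le1/4$. So the first two terms have a non-negative sum. The third is at least $(3n)^{-1}\sum_{i\in\mathcal S}\log(1+z_im_{l,i})$, and (3.7) follows.

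All EM iterates are aligned. For $e_{l,i}$ has the sign of $z_i$, so changing $y_i$ from $-z_i$ to $z_i$ increases every $D_s(y)$. As $\Pi$ is uniform on $\mathcal C_l$, this gives $z_im_{l,i}(G_s)\ge0$. Then $m_{l,0}(G_s)\ge0$ follows from (3.7) by induction.

To bound $\ell(G_s)$ from below, let $\eta=\min(1,s/(18n))$. Let $F$ be obtained from $\Pi$ by giving the independent coordinates $y_i$, $i\in\mathcal S$, of $\mathcal C_l$ the means $\eta z_i$. Then
$$\ell(F)=\frac{|\mathcal S|}n\log\Big(1+\frac{\pi_l\eta}2\Big)\ge\frac{|\mathcal S|\pi_l\eta}{3n},\qquad K(F,\Pi)\le|\mathcal S|\pi_l\eta^2 .$$
Apply (2.3) with this reference distribution. Since $D_F\le3$, we have $I\le3(K(F,\Pi)+1)$. Therefore
$$\ell(G_s)\ge\ell(F)-\frac Is\ge\frac{W_l\pi_l}{12}\min\Big(1,\frac s{18n}\Big)-\frac3s .$$
By (3.6), (3.7) and the monotonicity of $\ell(G_s)$,
$$\theta_{h_l}(\bar G_n)\ge\frac{W_l\pi_l}3\Big\{\frac{W_l\pi_l}{12}\min\Big(1,\frac{t_n-1}{18n}\Big)-\frac3{t_n-1}-\frac{10\tau_l}n\Big\}.\tag{3.8}$$
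The right side does not involve $d_l$. Multiplied by $\sqrt n$, it tends to infinity along any subsequence on which $t_n/\sqrt n\to\infty$. So we can choose $n_l$ such that it exceeds $l/\sqrt{n_l}$. This proves (3.5).

*The maximum likelihood estimator.* Use the last model, constructed for $t_n=n$. A maximizer $\hat F_n$ exists, because $(k(X_i,y))_{i\le n}$ takes finitely many values as $y$ varies. It satisfies $D_{\hat F_n}\le1$, with equality $\hat F_n$-almost surely. In particular $\hat F_n^+=\hat F_n$.

Let $y^*\in\mathcal C_l$ have $y_i^*=z_i$ for $i\in\mathcal S$. Moving all mass in $\mathcal C_l$ to $y^*$ cannot increase the likelihood, so $z_im_{l,i}(\hat F_n)=\hat F_n(\mathcal C_l)/2\ge0$. If $m_{l,0}(\hat F_n)$ were negative, then $o_l$ would have positive mass, while (3.3) would give $D_{\hat F_n}(y^*)>D_{\hat F_n}(o_l)$. This is impossible, so $\hat F_n$ is aligned. Since $\ell(\hat F_n)\ge\ell(G_s)$ for all $s$, (3.7) shows that (3.8) holds for $\hat F_n$ as well. □

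## 4. Examples

### Example 4.1: binary responses with arbitrary heterogeneity

Let $X=(T,Z)$, where the covariate $T$ has law $\Gamma$ and is independent of $Y$. Given $T=t$ and $Y=y$, let $Z\in\{0,1\}$ have known mean $\pi(t,y)$. The algorithm does not require knowledge of $\Gamma$. Condition 1 holds as soon as $m(t)=\int\pi(t,y)\,dF_0(y)$ is bounded away from $0$ and $1$.

Consider $a(y)=\int\psi(t)\pi(t,y)\,d\Gamma(t)$. Suppose that for a bounded $h$ with $\int h\,dF_0=0$,
$$\psi(t)m(t)(1-m(t))=\int\pi(t,y)h(y)\,dF_0(y),\qquad\Gamma\text{-a.s.}\tag{4.1}$$
Then $A_{F_0}h(t,z)=\psi(t)(z-m(t))$, and Condition 3 holds. Under Conditions 2 and 4, $\sqrt n(\theta(\bar G_n)-\theta_0)$ is asymptotically normal with the efficient variance $\int\psi^2m(1-m)\,d\Gamma$.

For current status data, $\pi(t,y)=1\{y\le t\}$. Let $\Pi$ be uniform on $[0,1]$, and let $Y$ have a density on $[0,1]$ bounded away from $0$ and $\infty$. Let $T$ be concentrated on a closed subinterval of $(0,1)$, with a positive density there. Then (4.1) holds for every Lipschitz $\psi$. One takes $h=d\{\psi F_0(1-F_0)\}/dF_0$ on the subinterval, and suitable constants on either side of it.

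At the other extreme, let $Y$ be a random closed subset of $[0,1]^d$, let $\pi(t,y)=1\{t\in y\}$, and let $\Gamma$ be uniform. The likelihood is maximized by the point mass at the finite set $\{T_i:Z_i=1\}$. This estimates every weighted mean volume $\theta_0$ by zero. Under Conditions 1, 2 and 4, the estimator $\theta(\bar G_n)$ is nevertheless efficient for all weights satisfying (4.1).

### Example 4.2: locally private data

A channel is $\epsilon$-locally differentially private if $k(x,y)\le e^\epsilon k(x,y')$ for all $x,y,y'$. Condition 1 then holds with $C=e^\epsilon$, for every $F_0$. So under Conditions 2–4, Theorem 2.1 and Lemma 3.2 apply to every such channel.

### Example 4.3: two inspections a unit apart

Let $Y$ have a density on $(0,2]$ that is bounded away from $0$ and $\infty$. Let $T$ be uniform on $(0,1]$ and independent of $Y$. We observe $T$, and which of the intervals $(0,T]$, $(T,T+1]$, $(T+1,2]$ contains $Y$. This is Example 4.2 of Van de Geer (1997) with uniform inspection times. Her theorem does not apply to it, because the directions near $F_0$ cannot be controlled.

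Let $a$ have a Lipschitz derivative $\dot a$. Define $b$ on the three outcomes by
$$b_1(t)=-(1-F_0(t))\dot a(t)-(1-F_0(t+1))\dot a(t+1),$$
$$b_2(t)=b_1(t)+\dot a(t),\qquad b_3(t)=b_2(t)+\dot a(t+1);$$
compare Groeneboom and Jongbloed (2025). Then $\mathbf E(b\mid T)=0$. The function $A^*b$ is continuous, with derivative $\dot a$ on both halves of $(0,2]$. So $A^*b=a-\theta_0$.

For $0\le t\le1$, put
$$H(t)=F_0(t)b_1(t),\qquad H(t+1)=-(1-F_0(t+1))b_3(t).$$
Both formulas give $H(1)=-F_0(1)(1-F_0(1))\dot a(1)$. So $H$ is Lipschitz on $[0,2]$, and it vanishes at the end points. Thus $h=dH/dF_0$ is bounded and $b=A_{F_0}h$, which is Condition 3.

The function $\sqrt{p_F+p}$ is bounded and monotone in $t$ on the first and third outcomes. On the second, where $p$ is bounded below, it is a Lipschitz transform of a difference of bounded monotone functions. Its $\delta$-entropy with bracketing in $L_2(\mu)$, as $F$ varies, is therefore $O(1/\delta)$ (Van der Vaart and Wellner (1996), Theorem 2.7.5). The same then holds for $\sqrt{1+p_F/p}$ in $L_2(P)$. By Theorem 3.1, the algorithm started at the uniform distribution gives an efficient estimator $\theta(\bar G_n)$ whenever $t_n/\sqrt n\to\infty$.

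## References

Bickel, P.J. and Ritov, Y. (2003), Nonparametric estimators which can be "plugged-in", *Ann. Statist.* **31** 1033–1053.

Birgé, L. and Massart, P. (1993), Rates of convergence for minimum contrast estimators, *Probab. Th. Relat. Fields* **97** 113–150.

Carratino, L., Rudi, A. and Rosasco, L. (2018), Learning with SGD and random features, *Adv. Neural Inf. Process. Syst.* **31**.

Chae, M., Martin, R. and Walker, S.G. (2017), *Fast nonparametric near-maximum likelihood estimation of a mixing density*, arXiv:1712.03852.

Cho, B., Mukhin, Y., Gan, K. and Malenica, I. (2024), Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters, *Proc. Mach. Learn. Res.* **235**.

Csiszár, I. and Tusnády, G. (1984), Information geometry and alternating minimization procedures, *Statist. Decisions*, Suppl. **1** 205–237.

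Geskus, R. and Groeneboom, P. (1999), Asymptotically optimal estimation of smooth functionals for interval censoring, case 2, *Ann. Statist.* **27** 627–674.

Groeneboom, P. (2013), *Nonparametric (smoothed) likelihood and integral equations*, arXiv:1205.1984.

Groeneboom, P. and Jongbloed, G. (2025), *Nonparametric estimation in uniform deconvolution and interval censoring*, arXiv:2504.14555.

Groeneboom, P. and Wellner, J.A. (1992), *Information Bounds and Nonparametric Maximum Likelihood Estimation*, Birkhäuser.

Hanke, M., Neubauer, A. and Scherzer, O. (1995), A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, *Numer. Math.* **72** 21–37.

Kakade, S., Sridharan, K. and Tewari, A. (2008), On the complexity of linear prediction: risk bounds, margin bounds, and regularization, *Adv. Neural Inf. Process. Syst.* **21**.

Klaassen, C.A.J. (1987), Consistent estimation of the influence function of locally asymptotically linear estimators, *Ann. Statist.* **15** 1548–1562.

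Laird, N. (1978), Nonparametric maximum likelihood estimation of a mixing distribution, *J. Amer. Statist. Assoc.* **73** 805–811.

Laird, N. and Louis, T.A. (1991), Smoothing the non-parametric estimate of a prior distribution by roughening: a computational study, *Comput. Statist. Data Anal.* **12** 27–37.

Lambert, D. and Tierney, L. (1984), Asymptotic properties of maximum likelihood estimates in the mixed Poisson model, *Ann. Statist.* **12** 1388–1399.

Mordant, G., Evans, L., Silva-Sánchez, D., Cossio, P. and Lederman, R. (2026), *On the discretization of the object space in inverse problems with application to cryo-electron microscopy*, arXiv:2609.01688.

Resmerita, E., Engl, H.W. and Iusem, A.N. (2007), The expectation-maximization algorithm for ill-posed integral equations: a convergence analysis, *Inverse Problems* **23** 2575–2588.

Rudin, W. (1991), *Functional Analysis*, 2nd ed., McGraw-Hill.

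Van de Geer, S. (1997), Asymptotic normality in mixture models, *ESAIM Probab. Statist.* **1** 17–33.

Van der Vaart, A.W. (1991), On differentiable functionals, *Ann. Statist.* **19** 178–204.

Van der Vaart, A.W. and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Zhang, Y. and Volgushev, S. (2026), *Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures*, arXiv:2604.12087.
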